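# Hawkes processes under arbitrary channel noise: identifiability and inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recordings of a Hawkes process often contain spurious events, and existing corrections rely on a model for these events. We show that, in a network, no such model is needed. Each component of a multivariate Hawkes process is superposed with its own unknown point process, and only independence of these noises and of the signal is assumed. The dimension is arbitrary, the kernels are nonparametric and may be inhibitory, and the link functions are unknown, either linear or analytic. We determine exactly what the observations identify. All cross-interactions are identifiable. So are the self-interaction and the link of every non-isolated component, apart from the baseline of a component that acts on no other one and is either linear or free of self-interaction. For parametric models in which every component acts on another one, we construct an asymptotically normal estimator that converges at the parametric rate, with no moment condition on the noise. In the linear case, the kernels also minimise an explicit quadratic contrast built from fourth-order cumulants.

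## 1 Introduction

Hawkes processes (Hawkes, 1971) describe networks in which each event modifies the rate of later events. Their nonlinear version (Brémaud and Massoulié, 1996) accommodates inhibition and is a standard model for spike trains. Recorded trains also contain false detections, and nothing in the data indicates which events these are.

Bonnet, Cheysson, Martinez Herrera and Sangnier (2024) studied this problem for linear Hawkes processes, with homogeneous Poisson noise of the same rate on all components. Their method uses the Bartlett spectrum. For exponential kernels, they proved that the spectrum does not identify the univariate model, and that it identifies some bivariate models but not others. Among the questions they left open are identifiability in higher dimension, other forms of noise, and nonlinear processes, for which no formula for the spectrum is available.

All their identifiable bivariate models contain an interaction between the two components. We show that such interactions make a noise model unnecessary. A genuine event affects other components and a spurious one does not, and this difference is enough to recover the network. The noise on each channel may be bursty, nonstationary, deterministic or self-exciting, and it may have no finite moment.

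Section 2 isolates the part of the observed law that is free of noise. Section 3 contains the main result, Theorem 3.1, which lists all pairs of networks that noise can confound. Section 4 gives an estimator and its asymptotic distribution, and Section 5 gives a convex contrast for linear processes. The longer proofs are in the appendices.

### 1.1 Mathematical setting

Let $H=(H_1,\dots,H_d)$ be a point process on $\mathbb R$ whose intensities on $(0,\infty)$, for its natural filtration, are
$$
\lambda_k(t)=\varphi_k\Big(\sum_{i=1}^d\int_{(-\infty,t)}h_{ki}(t-s)\,H_i(\mathrm ds)\Big).
$$
We call $(\varphi,h)$ a *network* and $\mu_k=\varphi_k(0)$ the baseline of node $k$. Derivatives are denoted by $D$, and primes always refer to a second network.

**Assumption 1.**

1. The kernels $h_{ki}:[0,\infty)\to\mathbb R$ are continuous and piecewise $C^1$. Their envelope $\bar h(u)=\max_{k,i}\sup_{v\ge u}|h_{ki}(v)|$ satisfies $\int_0^\infty(1+u)\bar h(u)\,\mathrm du<\infty$.
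2. Each node $k$ is of one of two types.
   - *Linear:* $\varphi_k(x)=\mu_k+x$ with $\mu_k>0$, and $h_{ki}\ge0$ for all $i$.
   - *Nonlinear:* $\varphi_k:\mathbb R\to(0,\infty)$ is real-analytic, $D\varphi_k>0$, $D\varphi_k(0)=1$, and $\inf\varphi_k=0$ or $\sup\varphi_k=\infty$.

   A node with $h_{ki}=0$ for all $i$ is linear by convention.
3. The process started from an empty history does not explode.

The condition $D\varphi_k(0)=1$ only fixes the scale of the kernels. After this rescaling, the softplus, logistic, probit and exponential links all satisfy item 2. Item 3 is automatic for Lipschitz links.

**Assumption 2.** For some $\varepsilon>0$, the total numbers of points $K_n$ of $H$ in $(-n-1,-n]$ satisfy $\sup_{n\ge0}\mathbb E\,e^{\varepsilon K_n}<\infty$.

This holds for the empty history. It also holds for the stationary process under the usual condition that the links are $L_k$-Lipschitz and the matrix $(L_k\|h_{ki}\|_1)$ has spectral radius below one. Indeed, $H$ is then dominated by a subcritical linear Hawkes process, whose cluster sizes have an exponential moment. The law of the history need not be known.

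**Definition 1.1 (Noisy Hawkes process).** A *noisy version* of $H$ is a process
$$N=(H_1+Y_1,\dots,H_d+Y_d)\quad\text{on }(0,\infty),$$
where the $Y_i$ are locally finite point processes and $H,Y_1,\dots,Y_d$ are independent. Two networks satisfying Assumption 1 are *confounded* if, for some histories satisfying Assumption 2, they have noisy versions with the same law.

We write $i\to k$, and speak of an *edge*, when $i\ne k$ and $h_{ki}\neq0$. A node is a *sender* if it has an outgoing edge, *terminal* if it has incoming edges only, and *isolated* if it has no edge.

### 1.2 Related works

Superposition of spurious points is one of the perturbations described by Lund and Rudemo (2000). For Hawkes processes, the closest work is that of Bonnet et al. (2024). Loison, Staerman and Moreau (2025) also treat Poisson noise, using marks that carry information on the origin of each event. Trouleau et al. (2021) consider random displacements.

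Without noise, a linear network is determined by its first two moments (Bacry and Muzy, 2016), and its integrated kernels can be estimated from third-order cumulants (Achab et al., 2018). Jung and Lee (2026) use such cumulants to obtain generic local identification in dimensions two and three, when a latent common signal drives the baselines. Petrillo (2026) shows that a stationary univariate linear Hawkes process with a nonzero continuous kernel is a Cox process exactly when the kernel is exponential. We are not aware of an identifiability result for nonlinear Hawkes processes with spurious events, or for linear ones with an unspecified noise law.

Outside point processes, it is known that independence of the noise coordinates can replace knowledge of the noise law. See Kotlarski (1967), Schennach and Hu (2013), and especially Gassiat, Le Corff and Lehéricy (2022). We borrow from the latter the idea of comparing a joint transform with the product of its marginals, both for identification and for estimation. Their theorem requires tails lighter than Gaussian, which already fails for Poisson counts, and the arguments of Section 3 are different. The convolution algebra of Section 2.2 is that of Ruelle (1969). The use of mixed cumulants against errors in variables, as in Section 5, goes back to Geary (1942).

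## 2 Generating functionals

### 2.1 Removing the noise

Let $\mathcal Z_t$ be the set of measurable maps $z=(z_1,\dots,z_d):(0,\infty)\to[0,1]^d$ equal to $1$ after time $t$, and let $\mathcal Z=\bigcup_t\mathcal Z_t$. Write $z^{[i]}$ for $z$ with all coordinates but the $i$-th replaced by $1$. Define
$$
G_H(z)=\mathbb E\prod_{i=1}^d\ \prod_{s\in H_i,\ s>0}z_i(s),\qquad 
R_H(z)=\log G_H(z)-\sum_{i=1}^d\log G_H(z^{[i]}).\tag{1}
$$
We have $G_H>0$, because $H$ leaves $(0,t]$ empty with positive probability. The equality $R_H=R_{H'}$ holds if and only if $G_{H'}/G_H$ is a product of factors, each depending on a single $z_i$.

**Proposition 2.1.** *The processes $H$ and $H'$ have noisy versions with the same law if and only if $R_H=R_{H'}$ on $\mathcal Z$.*

*Proof.* By independence, $G_N(z)=G_H(z)\prod_iG_{Y_i}(z_i)$. Hence $R_N(z)=R_H(z)$ when $z$ is bounded away from zero. Dominated convergence then gives the direct implication on all of $\mathcal Z$. Conversely, give $Y_i$ the law of $H_i'$ and $Y_i'$ the law of $H_i$. Then $R_H=R_{H'}$ reads $G_N=G_{N'}$. ∎

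### 2.2 Removing the history

Let $G$ and $R$, without subscript, be the functionals (1) of the network started from an empty history.

**Proposition 2.2.** *Two networks are confounded if and only if $R=R'$ on $\mathcal Z$.*

*Proof.* See Appendix A. ∎

We now express this condition through densities. A *configuration* is a finite list $\xi=((s_1,i_1),\dots,(s_n,i_n))$ with $s_1\ge\dots\ge s_n\ge0$. Here $i_m$ is the node of an event and $s_m$ is its *age* at the end of the observation window. The input to node $k$, $u$ time units before the end, is
$$x_k(\xi,u)=\sum_{m:\,s_m\ge u}h_{ki_m}(s_m-u),$$
and we put $x_k(\xi)=x_k(\xi,0)$. Set
$$
q(\xi)=\prod_{m=1}^n\varphi_{i_m}\Big(\sum_{l<m}h_{i_mi_l}(s_l-s_m)\Big)\,
\exp\Big(-\sum_{k=1}^d\int_0^\infty\big[\varphi_k(x_k(\xi,u))-\mu_k\big]\mathrm du\Big).\tag{2}
$$
This function is positive and continuous in the ages, ties included, and $q(\varnothing)=1$. The likelihood formula (Daley and Vere-Jones, 2003, Section 7.3) gives, for $z\in\mathcal Z_t$,
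$$
G(z)=e^{-t\sum_k\mu_k}J_t(z),\qquad J_t(z)=\int q(\xi)\prod_mz_{i_m}(t-s_m)\,\mathrm d\xi .
$$
The integral is a sum over $n$ and over the nodes, combined with Lebesgue integration over ordered ages in $[0,t]$.

An *$i$-configuration* is one whose events all belong to node $i$. Let $q_i$ equal $q$ on $i$-configurations and $0$ elsewhere, and let $J_{t,i}(z_i)$ be the corresponding integral. The convolution
$$(f*g)(\xi)=\sum_{\eta\subset\xi}f(\eta)g(\xi\setminus\eta),$$
taken over sublists, multiplies such integrals. Any $f$ with $f(\varnothing)=1$ has an inverse for $*$, computed by recursion on the number of events. Put $y_i=q_i'*q_i^{-1}$.

**Proposition 2.3.** *We have $R=R'$ on $\mathcal Z_t$ if and only if*
$$
q'=q*y_1*\cdots*y_d\tag{3}
$$
*on all configurations with ages at most $t$.*

*Proof.* The ratio $J_t'/J_t$ equals $1$ when $z$ vanishes on $(0,t]$. It therefore has product form if and only if $J'_t\prod_iJ_{t,i}=J_t\prod_iJ'_{t,i}$. Generating functionals determine finite measures. So this is equivalent to $q'*q_1*\dots*q_d=q*q_1'*\dots*q_d'$ almost everywhere, hence everywhere by continuity. ∎

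The function $y_i$ is the difference between the two noises on channel $i$, in the sense of deconvolution. It may take both signs.

## 3 Identifiability

### 3.1 Main result

**Theorem 3.1 (Identifiability under arbitrary noise).** *Two networks satisfying Assumption 1 are confounded if and only if the following three conditions hold.*

1. *$h'_{ki}=h_{ki}$ for all $i\ne k$.*
2. *For every non-isolated node $k$, $h'_{kk}=h_{kk}$ and $\varphi_k'=\varphi_k+\delta_k$ for a constant $\delta_k$.*
3. *$\delta_k=0$, unless $k$ is terminal and is either linear or such that $h_{kk}=0$.*

The graph and all its signed cross-kernels are thus always identifiable, without prior information on their supports. If every node is a sender, as in any strongly connected network with $d\ge2$, the entire network is identifiable. When the network determines the law of $H$, the noise laws then follow from $G_{Y_i}=G_{N_i}/G_{H_i}$.

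The remaining ambiguities are those in which an independent single-channel process is moved from the signal to the noise. They disappear under the noise model of Bonnet et al. (2024).

**Corollary 3.2.** *Suppose that the noises are known to be homogeneous Poisson processes with a common unknown rate $\lambda_0$. If the network has at least one edge, the law of $N$ determines $\lambda_0$ and the entire network.*

The corollary holds in every dimension. It includes the two bivariate families with a cross-interaction that Bonnet et al. (2024, Section 4) showed to be unidentifiable from the spectrum.

### 3.2 Edges, senders and terminal nodes

In the next three propositions, the two networks are assumed to satisfy $R=R'$.

**Proposition 3.3 (Edges).** *For all $i\neq k$, $h_{ki}'=h_{ki}$. If $i\to k$, then $\varphi_k'-\varphi_k$ is constant.*

*Proof.* See Appendix B. ∎

The idea is to evaluate (3) on one or two events of node $i$, followed by a burst of simultaneous events of node $k$. As the input to $k$ varies, the normalised weights of the bursts trace an analytic curve in projective space. A discrepancy between the noises would force all tangents of this curve through one point. The curve would then be a line, which Assumption 1 excludes.

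**Proposition 3.4 (Senders).** *If $i$ is a sender, then $G'(z^{[i]})=G(z^{[i]})$ for all $z\in\mathcal Z$, and $q_i'=q_i$. For any node $i$, the equality $q_i'=q_i$ implies $\mu_i'=\mu_i$ and $h_{ii}'=h_{ii}$, and also $\varphi_i'=\varphi_i$ if $h_{ii}\ne0$.*

*Proof.* See Appendix C. ∎

**Proposition 3.5 (Terminal nodes).** *If $k$ is terminal, then $h_{kk}'=h_{kk}$. If in addition $k$ is nonlinear and $h_{kk}\ne0$, then $\varphi_k'=\varphi_k$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 3.1.* Necessity follows from Propositions 2.2 and 3.3–3.5. In particular, a sender with an incoming edge has $\varphi_i'-\varphi_i$ constant and $\mu_i'=\mu_i$. A sender with no input at all is linear by convention, so its baseline determines its link.

For sufficiency, start from an empty history and modify one node at a time. An isolated node is independent of the others, so its parameters do not affect $R$. Now let $k$ be terminal, and assume $\delta_k>0$ by symmetry. If $h_{kk}=0$, adding $\delta_k$ to $\varphi_k$ superposes an independent Poisson process on $H_k$. If $k$ is linear, it superposes an independent linear Hawkes process with baseline $\delta_k$ and kernel $h_{kk}$. Neither operation changes $R$, and Proposition 2.2 applies. ∎

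*Proof of Corollary 3.2.* Equality of the observed laws gives
$$G_{H'}(z)/G_H(z)=\exp\Big((\lambda_0-\lambda_0')\sum_i\int(z_i-1)\Big).$$
By the limit (5) of Appendix A, the ratio $G'/G$ has the same expression. Proposition 3.4, applied to a sender, gives $\lambda_0'=\lambda_0$. Hence $q'=q$, and Propositions 3.3 and 3.4 identify all kernels and links. ∎

## 4 Estimation

### 4.1 General setting

Consider networks indexed injectively by $\theta$ in a compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior. They satisfy Assumption 1, and each node has the same type throughout $\Theta$. The graph may depend on $\theta$. Let $\theta_0$ be the true value. We treat two designs.

**(T) Trials.** We observe $n$ independent copies of $N$ on $(0,\tau]$, started from an empty history, for any fixed $\tau>0$. The kernels are jointly analytic in $(s,\theta)$ on a neighbourhood of $[0,\infty)\times\Theta$. For $z\in\mathcal Z_\tau$, let $U_r(z)$ be the product of the values of $z$ at the events of trial $r$.

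**(S) One stationary record.** The kernels vanish on $[A,\infty)$, and we fix $\tau\ge2A$. The process $N$ is stationary, its $\alpha$-mixing coefficients are summable, and it leaves $(0,A]$ empty with positive probability. The record is cut into $n$ blocks of length $A+\tau$. We set $U_r(z)=0$ if block $r$ has an event in its first $A$ time units. Otherwise, $U_r(z)$ is computed from the last $\tau$ units as for a trial.

Let $\hat R$ be obtained by substituting $\hat G(z)=\sum_rU_r(z)/\sum_rU_r(1)$ in (1). Enumerate as $z^{(1)},z^{(2)},\dots$ the step functions on $(0,\tau]$ with rational breakpoints and rational values in $[1/2,1]^d$. The estimator is
$$
\hat\theta_n\in\arg\min_{\theta\in\Theta}\|\hat R-R_\theta\|,\qquad \|f\|^2=\sum_{m\ge1}2^{-m}f(z^{(m)})^2 .
$$
It is defined arbitrarily if $\sum_rU_r(1)=0$. No feature of the noise is estimated.

### 4.2 Asymptotic results

**Assumption 3.**

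1. The links are jointly analytic in $(x,\theta)$ on a neighbourhood of $\mathbb R\times\Theta$. The kernels and their gradients in $\theta$ are jointly continuous, and these gradients are integrable in time at $\theta_0$.
2. The function $\lambda=\varphi_k(x_k(\xi))$ satisfies $\lambda+|\nabla_\theta\log\lambda|\le C(1+|\xi|)$ for all $k$, all $\theta\in\Theta$ and all $\xi$ with ages at most $\tau$. Here $|\xi|$ is the number of events.
3. At $\theta_0$, there is no nonzero direction along which the derivatives of all links and kernels vanish. Moreover, no cross-kernel equals a nonzero constant on an interval.

These conditions involve neither the noise nor the functional $R$. Items 1 and 2 hold, for instance, for linear, softplus or logistic links, with exponential kernels in design (T) or continuous spline kernels in design (S).

**Theorem 4.1.** *In either design, suppose that Assumption 3 holds and that every node is a sender at $\theta_0$. Then there is $c>0$, independent of the noise, such that*
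$$
\|R_\theta-R_{\theta_0}\|\ge c\,|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta.\tag{4}
$$
*Moreover, $\hat\theta_n-\theta_0=O_{\mathbb P}(n^{-1/2})$. If $\theta_0$ is interior to $\Theta$, then $\sqrt n(\hat\theta_n-\theta_0)$ converges in law to a centred Gaussian vector.*

*Proof.* See Appendix E. ∎

Unknown noise therefore affects the asymptotic variance but not the rate. The rank condition that minimum-distance theory usually assumes is proved here.

## 5 The linear noisy Hawkes process

Let $H$ be stationary, linear and subcritical, and let the $Y_i$ be stationary with $\mathbb E\,Y_i((0,1])^4<\infty$. Let $\mathcal G$ be the space of continuous maps $g:[0,\infty)\to\mathbb R^d$ with $\sum_n\sup_{[n,n+1]}|g|<\infty$. It contains the rows $h_k=(h_{ki})_i$. Define
$$
X_g(t)=\sum_i\int_{s<t}g_i(t-s)\,N_i(\mathrm ds),\qquad M_i(t)=\int_{s<t}e^{s-t}\,N_i(\mathrm ds).
$$
For random variables $A_1,A_2,A_3$ with centred versions $\bar A_1,\bar A_2,\bar A_3$, the Wick product is
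$$
[A_1,A_2,A_3]=\bar A_1\bar A_2\bar A_3-\mathbb E[\bar A_1\bar A_2\bar A_3]-\sum_{\text{cyclic}}\bar A_1\,\mathbb E[\bar A_2\bar A_3].
$$
It is centred, and its covariance with a fourth variable is the joint cumulant of the four. Put $Q_g(t)=\sum_{i<l}[X_g(t),M_i(t),M_l(t)]$ and
$$
\langle f,g\rangle=\mathbb E\big[X_f(0)Q_g(0)\big],\qquad b_k(g)=\mathbb E\int_{(0,1]}Q_g(t)\,N_k(\mathrm dt).
$$
These quantities involve only moments of $N$ of order at most four.

**Proposition 5.1.** *Suppose that no node is isolated. Suppose also that each node with $h_i=0$ has an outgoing kernel that does not vanish identically near $0$. Then $\langle\cdot,\cdot\rangle$ is an inner product on $\mathcal G$ that does not depend on the noise, and $b_k(g)=\langle h_k,g\rangle$. Consequently, $h_k$ is the unique minimiser of*
$$g\mapsto\langle g,g\rangle-2b_k(g).$$

*Proof.* See Appendix F. ∎

The second hypothesis is automatic for exponential kernels. If $h_k$ belongs to the span of linearly independent functions $e_1,\dots,e_p\in\mathcal G$, its coefficient vector is $(\langle e_a,e_b\rangle)_{a,b}^{-1}\,(b_k(e_a))_a$.

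## 6 Discussion

Independence across channels is enough to separate a Hawkes network from spurious events, up to the ambiguities listed in Theorem 3.1. Some restriction on the noise is unavoidable: without one, the superposition of two independent networks could be read with either as the signal.

Several questions remain open. The rectified linear link is neither analytic nor strictly increasing, and our proof does not cover it. We do not treat missed events. Theorem 4.1 is parametric and makes no claim of efficiency. In particular, design (S) relies on silent periods, which are rare in large networks. Proposition 5.1 avoids them in the linear case, and a nonlinear counterpart would be useful in practice.

## A Proof of Proposition 2.2

Sufficiency is Proposition 2.1 with empty histories.

For necessity, let $z^T$ equal $0$ on $(0,T]$ and $z(\cdot-T)$ afterwards. It suffices to prove that
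$$
G_H(z^T)/G_H(1^T)\longrightarrow G(z)\qquad(T\to\infty).\tag{5}
$$
Indeed, if $G_{H'}/G_H$ has product form, so does the ratio of the left-hand sides of (5) for the two processes. These left-hand sides then give the same functional $R$ in (1), and this equality passes to the limit.

Let $a_k(u)$ be the input to node $k$ at time $u\ge0$ due to the history. Then $|a_k(u)|\le B(u):=\sum_n\bar h(u+n)K_n$. Almost surely, $B$ is finite, integrable and decreases to zero. Given the history, $(0,T]$ is empty with probability $e^{-T\sum_k\mu_k}E_T$, where
$$
E_T=\exp\Big(\sum_k\int_0^T[\mu_k-\varphi_k(a_k(u))]\,\mathrm du\Big).
$$
The links are locally Lipschitz, so $E_T\to E_\infty\in(0,\infty)$ almost surely.

There is a constant $L$ such that $\mu_k-\varphi_k(a_k(u))\le\min(\mu_k,LB(u))$. Hence, for every $v>0$,
$$
\sup_TE_T\le\exp\Big(v\sum_k\mu_k+\sum_nc_nK_n\Big),\qquad c_n=dL\int_{v+n}^\infty\bar h .
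$$
By Assumption 1 we can choose $v$ with $\sum_nc_n\le\varepsilon$. Jensen's inequality and Assumption 2 then show that $\sup_TE_T$ is integrable.

Now condition on the history and on the emptiness of $(0,T]$. The process on $(T,T+t]$ follows the dynamics started from an empty history, with an additional input $a_k(T+\cdot)$ that tends uniformly to zero. Its density therefore converges pointwise to the density with no additional input. The latter has mass one, by non-explosion. By Scheffé's lemma, the conditional generating functional $g_T(z)$ tends to $G(z)$. The left-hand side of (5) equals $\mathbb E[E_Tg_T(z)]/\mathbb E[E_T]$, and dominated convergence concludes. ∎

## B Proof of Proposition 3.3

Fix $k$, and write $\varphi=\varphi_k$ and $c=h_{kk}(0)$. Define formal power series in $\zeta$ by
$$
p_n(x)=\prod_{m=0}^{n-1}\varphi(x+mc),\qquad P(x)=\sum_{n\ge0}p_n(x)\frac{\zeta^n}{n!},\qquad V(x)=\frac{P(x)}{P(0)}-1=\sum_{n\ge1}V_n(x)\zeta^n .
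$$
The $V_n$ are analytic on $\mathbb R$ and vanish at $0$, and $V_1=\varphi-\mu_k$. Put
$$\mathbf V=(V_1,V_2,V_3),\qquad\Omega(x)=\det\big(\mathbf V(x),D\mathbf V(x),D\mathbf V(0)\big),\qquad \rho=V_2/V_1 .$$

**Lemma B.1.** *The analytic function $\Omega$ is not identically zero, and $\rho$ is analytic and nonconstant on $\mathbb R$.*

*Proof.* The functions $p_n$ are linearly independent. For a linear node, they are polynomials of distinct degrees. For a nonlinear node, all ratios $p_{n+1}/p_n=\varphi(\cdot+nc)$ tend to $0$ at $-\infty$, or all tend to $\infty$ at $+\infty$.

Since $V_n$ equals $p_n/n!$ plus a combination of $p_0,\dots,p_{n-1}$, the $V_n$ are independent too. The only zero of $V_1$ is a simple zero at $0$, which proves the claim on $\rho$.

Finally, $D\mathbf V(0)\ne0$. In a basis of $\mathbb R^3$ ending with this vector, $\Omega$ is a nonzero multiple of the Wronskian of the first two coordinates of $\mathbf V$. These are independent analytic functions, so their Wronskian is not identically zero. ∎

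### The burst identity

Let $i\ne k$, let $\xi$ be an $i$-configuration, and write $x(\xi)=x_k(\xi)$. By (2), appending $n$ events of node $k$ and age $0$ multiplies $q(\xi)$ by $p_n(x(\xi))$. Apply (3) to these configurations, multiply by $\zeta^n/n!$ and sum. This gives
$$
q'(\xi)P'(x'(\xi))=\Gamma\sum_{\eta\subset\xi}q(\eta)\,y_i(\xi\setminus\eta)\,P(x(\eta)),
$$
where $\Gamma$ is the exponential generating series of $y_k$ on the bursts. Taking $\xi=\varnothing$ shows that $\Gamma=P'(0)/P(0)$. Dividing by $P'(0)$ and removing the constant term, we obtain
$$
q'(\xi)V'(x'(\xi))=\sum_{\eta\subset\xi}q(\eta)\,y_i(\xi\setminus\eta)\,V(x(\eta)).\tag{6}
$$

Write $h=h_{ki}$. Let $w(s)$ and $q(s_1,s_2)$ be the values of $q$ on one and on two events of node $i$. The value of $y_i$ on one event is $\Delta=w'-w$. With subscripts $1,2$ on $h,w,\Delta$ denoting evaluation at $s_1,s_2$, identity (6) gives
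$$
w'(s)V'(h'(s))=w(s)V(h(s)),\tag{7}
$$
$$
q'(s_1,s_2)V'(h_1'+h_2')=q(s_1,s_2)V(h_1+h_2)+w_1\Delta_2V(h_1)+w_2\Delta_1V(h_2).\tag{8}
$$
The kernels are bounded and integrable. So $w$, $w'$, $q(\cdot,\cdot)$ and $q'(\cdot,\cdot)$ are bounded above and away from zero.

By the first coefficient of (7), $h$ and $h'$ have the same sign and $|h'|\asymp|h|$. This settles the case $h=0$, and we now assume $h\neq0$. Since $h$ tends to zero, its range contains an interval $K$ with endpoint $0$.

Call an age $s$ *regular* if $h$ is constant on no neighbourhood of $s$ and $\Omega(h(s))\ne0$. The function $h$ takes only countably many values at the other ages.

### Step 1: $\Delta$ vanishes at regular ages

Let $s_1$ be regular. Choose linear forms $\ell,m$ on $\mathbb R^3$ such that
$$
\ell\mathbf V(h_1)=\ell D\mathbf V(h_1)=0,\quad\ell D\mathbf V(0)=1,\qquad m\mathbf V(h_1)=0,\quad mD\mathbf V(h_1)=1 .
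$$
By (7), both forms vanish at $\mathbf V'(h_1')$. Let $s\to s_1$ along a sequence with $h(s)\ne h_1$. Using (7) again,
$$
|h(s)-h_1|\asymp|m\mathbf V(h(s))|\asymp|m\mathbf V'(h'(s))|=O(|h'(s)-h_1'|).
$$
In particular $h'(s)\neq h_1'$, and
$$
|\ell\mathbf V'(h'(s))|\asymp|\ell\mathbf V(h(s))|=O(|h(s)-h_1|^2)=O(|h'(s)-h_1'|^2).
$$
Thus $\ell\mathbf V'$ vanishes to second order at $h'_1$.

Now apply $\ell$ to (8), and let $s_2$ vary so that $h_2\to0$ with $h_2\neq0$. We get
$$O(h_2^2)=O(h_2^2)+w_2\Delta_1\big(h_2+O(h_2^2)\big).$$
Hence $\Delta_1=0$.

### Step 2: $V'=V$

At regular ages, (7) now reads $V'(h'(s))=V(h(s))$. The function $\kappa=(V_1')^{-1}\circ V_1$ is analytic near $0$, with $\kappa(0)=0$ and $D\kappa(0)=1$. At regular ages where $h$ is small, we have $h'=\kappa(h)$. By analyticity, $V'\circ\kappa=V$ near $0$.

Take two regular ages with small values $x_1,x_2\in K$, and put $x_3=\kappa^{-1}(\kappa(x_1)+\kappa(x_2))$. By (8), $V(x_3)$ is proportional to $V(x_1+x_2)$, so $\rho(x_3)=\rho(x_1+x_2)$. These two points lie on the same side of $0$, and $\rho$ is strictly monotone on each side near $0$. Therefore $x_3=x_1+x_2$, that is,
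$$\kappa(x_1+x_2)=\kappa(x_1)+\kappa(x_2).$$
By continuity, this holds for all small $x_1,x_2\in K$. So $\kappa$ is the identity, and $V'=V$ on $\mathbb R$. In particular, $\varphi_k'-\varphi_k$ is constant.

### Step 3: $h'=h$

Since $V_1$ is injective, $h'=h$ at regular ages. If $h$ is not locally constant at $s$, it takes uncountably many values in every neighbourhood of $s$. Regular ages then accumulate at $s$, and $h'(s)=h(s)$.

It remains to consider a maximal interval on which $h$ equals a constant $x_0\ne0$. There, (7) gives $\rho(h')=\rho(x_0)$. The level sets of $\rho$ are discrete, so $h'$ is constant on the interval. The interval is bounded, and $h'=h$ at its right endpoint. Hence $h'=h$ throughout. ∎

## C Proof of Proposition 3.4

Let $i\to k$, and keep the notation of Appendix B. We know that $x'(\xi)=x(\xi)$ and $V_1'=V_1$. Combining (6) with $q_i'=q_i*y_i$ gives, for every $i$-configuration $\xi$,
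$$
\sum_{\eta\subset\xi}q(\eta)\,y_i(\xi\setminus\eta)\big[V_1(x(\xi))-V_1(x(\eta))\big]=0 .\tag{9}
$$
We claim that $y_i(\xi)=0$ whenever $x(\xi)\ne0$. Suppose that this holds for shorter configurations. For $\eta\ne\varnothing$, either $y_i(\xi\setminus\eta)=0$, or $x(\xi\setminus\eta)=0$ and hence $x(\eta)=x(\xi)$. So (9) reduces to $y_i(\xi)V_1(x(\xi))=0$, which proves the claim.

Choose an interval $I=(a,a+\ell)$ on which $h_{ki}$ is strictly monotone. A configuration with an age in $I$ is a limit of configurations with $x\ne0$, so $y_i$ vanishes on it. Let $\chi$ be the indicator of having no age in $I$. Then $\chi q_i'=(\chi q_i)*y_i$, and therefore
$$q_i'*(\chi q_i)=q_i*(\chi q_i').$$
Integrating shows that $J'_{t,i}(z_i)/J_{t,i}(z_i)$ is unchanged when $z_i$ is set to zero on $t-I$. This ratio thus does not depend on the values of $z_i$ on $t-I$.

Put $\Phi(z_i)=G'(z^{[i]})/G(z^{[i]})$. Since $G'/G$ has product form, there are constants $C_t>0$ such that
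$$J'_{t,i}(z_i)/J_{t,i}(z_i)=C_t\,\Phi(z_i)\qquad(z\in\mathcal Z_t).$$
Suppose that $z_i=1$ after time $b$, and take $t=b+a$. We may replace $z_i$ by $1$ on $(b-\ell,b]$ without changing $\Phi(z_i)$. Finitely many repetitions give $\Phi(z_i)=\Phi(1)=1$. The ratio $J'_{t,i}/J_{t,i}$ is therefore constant, and it equals $1$ when $z_i$ vanishes on $(0,t]$. Hence $q_i'=q_i$.

Finally, suppose that $q_i'=q_i$ for some node $i$. Appending one event of node $i$ and age $0$ shows that
$$
\varphi_i'\Big(\sum_mh'_{ii}(s_m)\Big)=\varphi_i\Big(\sum_mh_{ii}(s_m)\Big)\tag{10}
$$
for every finite list of ages. The empty list gives $\mu_i'=\mu_i$. If $h_{ii}=0$, lists of length one give $h_{ii}'=0$. Otherwise, lists of lengths one and two show that $(\varphi_i')^{-1}\circ\varphi_i$ is additive on a one-sided neighbourhood of $0$. Its derivative at $0$ is $1$, so $\varphi_i'=\varphi_i$ by analyticity. Then (10) gives $h_{ii}'=h_{ii}$. ∎

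**Remark C.1.** Suppose that all kernels vanish on $[A,\infty)$. Then Appendix B and identity (10) only require ages at most $A$, and the argument above only requires $b\le A$ and $t\le2A$. Equality of $R$ and $R'$ on $\mathcal Z_{2A}$ therefore already identifies a network in which every node is a sender.

## D Proof of Proposition 3.5

Let $k$ be terminal, choose $i\to k$, and write $g=h_{ki}$ and $\varphi=\varphi_k$. By Proposition 3.4, $y_i$ is the unit of the convolution. By Appendix B, $P'(x)=\Gamma P(x)$ for all $x$.

Fix $s>0$, and put $a=h_{kk}(s)$ and $a'=h'_{kk}(s)$. For an $i$-configuration $\xi$, let $\xi^+$ be $\xi$ with one additional event of node $k$ and age $s$. Set $W(\xi)=q(\xi^+)/q(\xi)$, and define $W'$ likewise. Since $k$ acts on no other node,
$$
W(\xi)=\varphi(x_k(\xi,s))\exp\Big(-\int_0^s\big[\varphi\big(x_k(\xi,u)+h_{kk}(s-u)\big)-\varphi(x_k(\xi,u))\big]\mathrm du\Big).\tag{11}
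$$
Apply (3) to $\xi^+$ followed by a burst of node $k$. Split the sum according to whether the event of age $s$ is assigned to $q$ or to $y_k$, and divide by $q(\xi)\Gamma$. With $x=x_k(\xi)$, this gives
$$
W'(\xi)P(x+a')=W(\xi)P(x+a)+S\,P(x),\tag{12}
$$
where the series $S=S_0+S_1\zeta+\cdots$ does not depend on $\xi$. The first two coefficients give $W'=W+S_0$ and
$$
W(\xi)\big[\varphi(x+a')-\varphi(x+a)\big]=S_1-S_0\big[\varphi(x+a')-\varphi(x)\big].\tag{13}
$$

### The self-kernel

Suppose that $a\ne a'$. Then (13) reads $W(\xi)=F(x_k(\xi))$ for a function $F$ that is analytic on $\mathbb R$.

If $k$ is linear, $F$ is constant. But by (11), $W(\xi)$ is a fixed positive multiple of $\mu_k+x_k(\xi,s)$, which depends on $\xi$. This is a contradiction, so we assume from now on that $k$ is nonlinear.

*The function $F$ is periodic.* Let $\sigma=\inf\{u:g(u)\ne0\}$, and let $u_n$ maximise $|g|$ on $[\sigma,\sigma+1/n]$. Add to $\xi$ exactly $\lceil1/|g(u_n)|\rceil$ events of node $i$ and age $u_n$. This changes $x_k(\xi)$ by a number $\omega_n$ that does not depend on $\xi$, with $1\le|\omega_n|\le1+\|g\|_\infty$. It changes $x_k(\xi,u)$ by at most $|\omega_n|$, and only for $u\le1/n$. By (11), the change in $W$ tends to zero.

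For a limit point $\omega\neq0$ of $(\omega_n)$, we deduce that $F(x+\omega)=F(x)$ on the range of $g$. This range contains an interval, so the identity holds on $\mathbb R$.

*A three-term relation.* By analyticity of each coefficient, (12) extends to
$$(F(x)+S_0)P(x+a')=F(x)P(x+a)+S\,P(x)\qquad(x\in\mathbb R).$$
As $x\to-\infty$, $P(x)$ tends coefficientwise to the invertible series $e^{\zeta\inf\varphi}$, while $F$ stays bounded. Hence $S=S_0$, and
$$
(F(x)+S_0)P(x+a')-F(x)P(x+a)-S_0P(x)=0.\tag{14}
$$
Both $F$ and $F+S_0$ are positive on the range of $g$. If one of $S_0,a,a'$ were zero, the coefficient of $\zeta$ in (14) would therefore force $a=a'$. So $S_0\neq0$, and the numbers $0,a,a'$ are distinct. Order them as $m_1<m_2<m_3$.

The three weights in (14) are continuous, periodic and not all zero. Their vector is orthogonal to $(1,1,1)$ and to $(\varphi(x+m_r))_{r=1,2,3}$. Since $\varphi$ is strictly increasing, (14) can be rewritten as
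$$P(x+m_2)=(1-\pi(x))P(x+m_1)+\pi(x)P(x+m_3),$$
where $\pi$ is continuous, periodic and takes values in $(0,1)$. Let $\pi_0>0$ be its minimum. Then $p_n(x+m_2)\ge\pi_0\,p_n(x+m_3)$ for all $n$ and $x$.

*The contradiction.* Put $f(x)=\log\varphi(x+m_3)-\log\varphi(x+m_2)>0$. The last inequality reads
$$
\sum_{m=0}^{n-1}f(x+mc)\le\log(1/\pi_0)\qquad\text{for all }n\text{ and }x .
$$
This is impossible if $c=0$. If $c\ne0$, integrating in $x$ over intervals of length $|c|$ gives $\int_{\mathbb R}f\le|c|\log(1/\pi_0)$. However, by Assumption 1,
$$\int_{\mathbb R}f=(m_3-m_2)(\sup\log\varphi-\inf\log\varphi)=\infty.$$
Thus $a=a'$ for every $s>0$, and $h_{kk}'=h_{kk}$.

### The baseline

Let $k$ be nonlinear, and choose $s>0$ with $a=a'\ne0$. By (13) and analyticity, $S_0[\varphi(x+a)-\varphi(x)]=S_1$ on $\mathbb R$. Letting $x\to-\infty$ gives $S_1=0$, and hence $S_0=0$. On the other hand, (11) with $\xi=\varnothing$ gives
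$$S_0=(\mu_k'-\mu_k)\exp\Big(-\int_0^s[\varphi(h_{kk}(u))-\mu_k]\,\mathrm du\Big).$$
So $\mu_k'=\mu_k$, and $\varphi_k'=\varphi_k$ by Proposition 3.3. ∎

## E Proof of Theorem 4.1

Let $\mathbb H$ be the Hilbert space of sequences with the norm of Section 4.1.

### Smoothness and global identification

By Assumption 3, the density of the process on $(0,\tau]$ started from an empty history is $C^1$ in $\theta$, with score $O((1+|\xi|)^2)$. Uniformly in $\theta$, the number of events is dominated by a linear birth process. The density is thus a $C^1$ map from $\Theta$ to $L^1$. Since $G_\theta$ is bounded below on $\mathcal Z_\tau$, the map $\theta\mapsto R_\theta\in\mathbb H$ is $C^1$.

Suppose that $R_\theta-R_{\theta_0}$, or a directional derivative of $R_\theta$ at $\theta_0$, vanishes at every $z^{(m)}$. By dominated convergence, it vanishes at every $z\in\mathcal Z_\tau$ with $z\ge1/2$. For general $z\in\mathcal Z_\tau$, its value at $1-r(1-z)$ is analytic in $r\in(0,1)$ and continuous on $[0,1]$. So it vanishes on all of $\mathcal Z_\tau$.

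Now let $\|R_\theta-R_{\theta_0}\|=0$. In design (S), Remark C.1 gives $\theta=\theta_0$. In design (T), both sides of (3) are analytic in the ordered ages, so (3) extends to all ages. Propositions 2.2 and 2.3 and Theorem 3.1 then give $\theta=\theta_0$.

### Injectivity of the derivative

Let a dot denote the derivative at $\theta_0$ in some direction, and suppose that $\dot R=0$. Then $\dot G/G$ is a sum of single-channel terms. As in Proposition 2.3,
$$\dot q=q*(v_1+\dots+v_d),\qquad v_i=\dot q_i*q_i^{-1}.$$
This holds for ages at most $\tau$, and for all ages in design (T).

Fix $i\ne k$ and use the notation of Appendix B. The computation leading to (6) now gives, for $i$-configurations,
$$
\big[q(\xi)V(x(\xi))\big]^{\displaystyle\cdot}=\sum_{\eta\subset\xi}q(\eta)\,v_i(\xi\setminus\eta)\,V(x(\eta)).\tag{15}
$$
For one event, and for two events with $x=h_1+h_2$, this reads
$$
\dot w\,V(h)+w\big[\dot h\,DV(h)+\dot V(h)\big]=0,\tag{16}
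$$
$$
\dot q\,V(x)+q\big[(\dot h_1+\dot h_2)DV(x)+\dot V(x)\big]=w_1\dot w_2V(h_1)+w_2\dot w_1V(h_2).\tag{17}
$$
By (16), $\dot h=0$ wherever $h=0$.

Suppose that $h\neq0$. By (16) and analyticity, $\det(\mathbf V,D\mathbf V,\dot{\mathbf V})=0$ on $\mathbb R$. The linear form $\det(\mathbf V(x),D\mathbf V(x),\cdot)$ therefore annihilates the left-hand side of (17). The function $\dot w$ is bounded, because the derivatives of the kernels are integrable. Letting $h_2\to0$, we obtain
$$O(h_2^2)+w_2\dot w_1\big(h_2\,\Omega(h_1)+O(h_2^2)\big)=0.$$
Hence $\dot w(s)=0$ whenever $\Omega(h(s))\ne0$. These ages are dense in $\{h\ne0\}$ by Assumption 3, so $\dot w=0$ on that set.

Put $\beta=-\dot V_1/DV_1$. The normalisation of the links gives $\beta(0)=D\beta(0)=0$. By (16), we have $\dot h=\beta(h)$, and $\dot V=-\beta\,DV$ on $\mathbb R$. For small $x\ne0$, the vectors $\mathbf V(x)$ and $D\mathbf V(x)$ are independent. So (17) gives $\beta(h_1+h_2)=\beta(h_1)+\beta(h_2)$ for small $h_1,h_2\in K$. It follows that $\beta=0$.

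We have shown that $\dot h_{ki}=0$ for all $i\ne k$, and that $\dot\varphi_k$ is constant whenever $k$ has an incoming edge.

For an edge $i\to k$, identity (15) now reduces to (9) with $v_i$ in place of $y_i$. The induction of Appendix C shows that $v_i$ vanishes on configurations with an age in $I$. Consequently $\dot q_i*(\chi q_i)=q_i*(\chi\dot q_i)$, and $\dot J_{t,i}/J_{t,i}$ does not depend on the values of $z_i$ on $t-I$. This ratio differs from $\dot G(z^{[i]})/G(z^{[i]})$ by a constant. The iteration of Appendix C gives $\dot G(z^{[i]})=0$, and hence $\dot q_i=0$. In design (S), this holds for ages at most $A$, which is all we need.

Appending an event of age $0$, as in (10), yields
$$\sum_m\dot h_{ii}(s_m)=\gamma\Big(\sum_mh_{ii}(s_m)\Big),\qquad\gamma=-\dot\varphi_i/D\varphi_i .$$
The empty list gives $\dot\varphi_i(0)=0$, so that $\gamma(0)=D\gamma(0)=0$. If $h_{ii}\ne0$, then $\gamma$ is additive on one side of $0$, and hence is zero. If $h_{ii}=0$, then $\dot h_{ii}=0$. In that case node $i$ either has an incoming edge or is linear, so $\dot\varphi_i$ is constant, and hence is zero.

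Every node is a sender, so all derivatives of links and kernels vanish. By Assumption 3, the direction is zero. The derivative $\mathcal B:\mathbb R^p\to\mathbb H$ of $\theta\mapsto R_\theta$ at $\theta_0$ is therefore injective. This proves (4) near $\theta_0$. Compactness and global identification extend it to $\Theta$.

### Asymptotic distribution

In both designs, $\mathbb EU_1(z)/\mathbb EU_1(1)$ equals $G_{\theta_0}(z)$ times a product of single-channel factors. In design (S), this is because a silence of length $A$ erases the history of $H$. The population version of $\hat R$ is thus $R_{\theta_0}$.

The variables $U_r(z)$ lie in $[0,1]$. A bounded stationary sequence with summable $\alpha$-mixing coefficients satisfies the central limit theorem, with a possibly degenerate limit (Ibragimov, 1962). By the delta method, the coordinates of $\sqrt n(\hat R-R_{\theta_0})$ are jointly asymptotically Gaussian.

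For $z\ge1/2$, the average of the $U_r(z)$ is at least that of the $U_r(1/2)$, which has a positive limit. Moreover, these averages have variance $O(1/n)$ uniformly in $z$. Hence, on an event of probability tending to one, the coordinates $m>M$ contribute $O(2^{-M})$ to the expectation of $n\|\hat R-R_{\theta_0}\|^2$. It follows that $\sqrt n(\hat R-R_{\theta_0})$ converges in law in $\mathbb H$ to a centred Gaussian element.

By (4) and the definition of $\hat\theta_n$,
$$c\,|\hat\theta_n-\theta_0|\le2\|\hat R-R_{\theta_0}\|=O_{\mathbb P}(n^{-1/2}).$$
If $\theta_0$ is interior, the first-order condition and the continuity of the derivative give
$$
\sqrt n(\hat\theta_n-\theta_0)=(\mathcal B^*\mathcal B)^{-1}\mathcal B^*\sqrt n(\hat R-R_{\theta_0})+o_{\mathbb P}(1).
$$
This proves asymptotic normality. ∎

## F Proof of Proposition 5.1

A superscript will indicate that a quantity is computed from $H$ alone or from $Y_i$ alone. Expanding the Wick product and using independence gives
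$$\mathbb E[Q_g(t)\mid H]=Q_g^H(t),\qquad\mathbb E[Q_g(t)\mid Y_i]=Q_g^{Y_i}(t)=0 .$$
The last equality holds because each term of $Q_g$ involves two distinct channels.

Splitting $X_f$ and $N_k$ into signal and noise, we get $\langle f,g\rangle=\mathbb E[X_f^H(0)Q_g^H(0)]$. Since $Q_g^H$ is predictable and centred, we also get
$$
b_k(g)=\mathbb E\int_{(0,1]}Q^H_g(t)\,H_k(\mathrm dt)=\mathbb E\big[(\mu_k+X^H_{h_k}(0))\,Q_g^H(0)\big]=\langle h_k,g\rangle .
$$

The process $H$ is the sum of a Poisson process of clusters $\mathcal C$, with some intensity measure $\Pi$ (Hawkes and Oakes, 1974). Joint cumulants of sums over a Poisson process are integrals of products. Hence
$$
\langle f,g\rangle=\int X_f^{\mathcal C}(0)\,X_g^{\mathcal C}(0)\sum_{i<l}M_i^{\mathcal C}(0)M_l^{\mathcal C}(0)\;\Pi(\mathrm d\mathcal C),
$$
which is symmetric and nonnegative definite.

Under $\Pi$, the events of a cluster before time $0$, at times $t_1<\dots<t_n$, have density
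$$\mu_{i_1}\prod_{m\ge2}\ \sum_{l<m}h_{i_mi_l}(t_m-t_l)$$
times a positive exponential factor. Call such a list *feasible* if this density is positive and at least two distinct nodes occur. Feasibility is an open condition. So if $\langle g,g\rangle=0$, then $\sum_mg_{i_m}(-t_m)=0$ for every feasible list.

Let $h_i\ne0$ and $s>0$. We construct a feasible list that remains feasible when an event of node $i$ is added at time $-s$.

- If there is an edge $l\to i$, choose $u>0$ with $h_{il}(u)>0$. Take an ancestor of node $l$ at time $-s-u$, and one child of node $i$ near $-s$.
- Otherwise, $h_{ii}(u)>0$ for some $u>0$, and $i$ is a sender. Take events of node $i$ at times $-s-nu,\dots,-s-u$. For large $n$, the first of them can be given a child on another node before time $0$.

Subtracting the identities for the two lists gives $g_i(s)=0$.

Finally, let $h_i=0$. By hypothesis, an ancestor of node $i$ at any time $-s<0$ can have a child before time $0$ on some node $k\ne i$. We already know that $g_k=0$, so $g_i(s)=0$. Hence $g=0$, and $\langle\cdot,\cdot\rangle$ is an inner product. The contrast equals $\langle g-h_k,g-h_k\rangle-\langle h_k,h_k\rangle$, which proves the last claim. ∎
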